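\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb,amsmath}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Cascaded Geometric Flight Control up to the Phase Margin: \\ From Sharp Tilt Bounds to Tracking without Acceleration or Jerk Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much attitude error cascaded geometric flight control can absorb when the position loop is linear, with commuting gains, and thrust is not saturated. The position loop is exponentially input-to-state stable under every time-varying tilt error whose bound is below the phase margin of its least damped axis. This threshold is exact when two axes share the least damped gains. For scalar gains we also find the exact worst-case convergence rate. For Lopez's sliding-variable controller the margin is always at least $76.3^\circ$, whereas the existing estimate contracts only below $41.4^\circ$. We then give a sampled attitude command that has no singularity and uses no acceleration or jerk feedback. With a short enough sampling period and no disturbances, it achieves exponential tracking from every initial state, for all positive attitude gains, of references that have bounded acceleration, jerk and snap and stay away from free fall.
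\end{abstract}

\section{Introduction}

A vehicle with a body-fixed thrust axis must turn in order to accelerate, so every attitude error becomes a force error. Cascaded geometric control, introduced by Frazzoli et al.~\cite{frazzoli} and developed by Lee et al.~\cite{lee}, lets a position loop request a force and an attitude loop point the vehicle along it. Global or almost global asymptotic results are known when the position feedback is limited so that the requested force cannot vanish \cite{roza,naldi,invernizzi,martins}. Casau et al.~\cite{casau} obtained exponential tracking that is semi-global in the translational error. Leomanni et al.~\cite{leomanni} constructed a Lyapunov function for the cascade, assuming that the requested force stays away from zero. Willebeek-LeMair and Woolsey \cite{willebeek} allow zero force and obtain global tracking up to a residual error. For attitude errors that persist, the closest work is that of Greiff et al.~\cite{greiff}, who compute invariant ellipsoids for the position loop from sufficient matrix inequalities.

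Our starting point is the analysis of Lopez \cite{lopez}, who nests the quaternion sliding controller of \cite{lopezslotine} inside a linear position loop. Theorem~2 of \cite{lopez} states that exponential attitude convergence implies exponential position convergence. It assumes that a desired attitude aligned with the requested force is available at all times, and its proof assumes a bounded velocity error. The proof rests on a differential inequality that contracts only while the attitude error is below $41.4^\circ$. The controller needs acceleration and jerk feedback, and \cite{lopez} asks for a design that keeps the guarantee without such practical limitations.

This work strengthens that theorem in three ways. Throughout, the position gains commute and the inputs are not saturated. First, we replace attitude convergence by a bound on the tilt error. Any bound below the classical phase margin of the position loop suffices, however the error varies in time. No larger threshold is possible when two axes share the least damped gains (Theorem~\ref{thm:margin}). For every choice of gains in \cite{lopez}, the margin is at least $\arccos(\sqrt5-2)\approx76.3^\circ$. Second, for scalar gains we derive a differential inequality that holds at every tilt and gives the exact worst-case rate (Theorem~\ref{thm:rate}). Third, we give a sampled attitude command that is always defined and never differentiates the feedback. With fast enough sampling it preserves any tilt bound below the margin (Theorem~\ref{thm:sampled}). In the absence of disturbances it gives exponential tracking from every initial state, for references with bounded derivatives that stay away from free fall (Corollary~\ref{cor:global}). We are not aware of an earlier exact tilt threshold or exact worst-case rate for this architecture.

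Several of the ideas we use are classical. The Lyapunov function of Theorem~\ref{thm:margin} is an explicit certificate of circle-criterion type \cite{megretski}. For norm-bounded uncertainty, it is known that constant complex perturbations are the worst case \cite{hinrichsen}. We prove the analogous statement for rotations, where a norm bound cannot certify more than $60^\circ$. Generating inner-loop commands inside the controller is the idea behind command filters \cite{farrell} and the dynamic controllers of \cite{abdessameud,michieletto}. Treating sampling as a delay follows \cite{fridman}.

\textit{Notation:} $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. We write $[a]_\times b=a\times b$ and $\hat u=u/\|u\|$, and set $\mathrm{sgn}(0)=1$. A signal tends to zero exponentially if its norm is at most $Ce^{-\gamma t}$ for some $\gamma>0$, where $C$ may depend on the solution. Solutions are locally absolutely continuous, and differential relations hold almost everywhere.

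\section{Preliminaries}

We use the model of \cite{lopez} with measurable, locally bounded disturbances $d$ and $\delta$:
\begin{equation}
\label{eq:dyn}
\begin{aligned}
m\ddot r&=R\,T\,\hat e_3-mg+md,\\
\dot R&=R[\omega]_\times,\\
J\dot\omega&=-\omega\times J\omega+\tau+J\delta .
\end{aligned}
\end{equation}
Here $r$ is the position, $R\in SO(3)$ the attitude, $\omega$ the body rate, $m$ the mass, $J$ the inertia, $g\neq0$ the gravity vector and $\hat e_3=[0,0,1]^\top$. The inputs are the thrust $T$ and the torque $\tau$.

For a smooth reference $r_d$, let $r_e=r-r_d$, $v=\dot r_e$ and $x=(r_e,v)$. The position loop is
\begin{equation}
\label{eq:u}
\begin{gathered}
u=f+w,\qquad T=m\|u\|,\\
f=\ddot r_d+g,\qquad w=-K_dv-K_pr_e,
\end{gathered}
\end{equation}
where $K_p$ and $K_d$ are commuting symmetric positive definite matrices. We call the gains \emph{scalar} if both are multiples of $I$. Each axis of a common orthonormal eigenbasis has a gain pair $(k_p,k_d)$ and a damping ratio $k_d/(2\sqrt{k_p})$. Let $\zeta$ be the smallest of the three ratios. The phase margin of the corresponding axis is the angle $\varphi\in(0,\pi/2)$ with
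\begin{equation}
\label{eq:pm}
\sin\varphi\tan\varphi=4\zeta^2,
\end{equation}
that is, $\cos\varphi=\sqrt{1+4\zeta^4}-2\zeta^2$. The controller of \cite{lopez} is the case $K_d=\alpha I+\mathrm K$, $K_p=\alpha\mathrm K$, with $\alpha>0$ and $\mathrm K\succ0$.

Given a desired attitude $R_d(t)$, the \emph{tilt error} $\theta\in[0,\pi]$ is the angle between $R\hat e_3$ and $R_d\hat e_3$. The \emph{command mismatch} is $\tilde u=\|u\|R_d\hat e_3-u$. At each time, let $Q$ be a rotation through the angle $\theta$ that takes $R_d\hat e_3$ to $R\hat e_3$. Then $\|u\|R\hat e_3=Q(u+\tilde u)$, so
\begin{equation}
\label{eq:err}
\dot v=Qw+\Delta,\qquad \|\Delta\|\le\nu+\|\tilde u\|,
\end{equation}
where $\Delta=(Q-I)f+Q\tilde u+d$ and
\begin{equation*}
\nu=2\sin(\theta/2)\,\|f\|+\|d\|.
\end{equation*}
Rodrigues' formula gives
\begin{equation}
\label{eq:cap}
\|Qw\|=\|w\|,\qquad w^\top Qw\ge\cos\theta\,\|w\|^2 .
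\end{equation}

\section{Main Results}

\subsection{Overview}

We first bound the tilt error that the attitude controller of \cite{lopez,lopezslotine} leaves under a torque disturbance. We then find how much tilt error the position loop tolerates, whatever attitude controller is used. Next we introduce the sampled command and close both loops. The section ends with consequences and limitations.

\begin{definition}
\label{def:flight}
The \emph{direct cascade} is \eqref{eq:dyn}--\eqref{eq:u} with a continuous $R_d$ such that $\tilde u\equiv0$, as in \cite{lopez}. A \emph{flight} is a solution of the direct cascade on an interval starting at some $t_0$, for any reference, disturbances and torque input.
\end{definition}

\begin{definition}
\label{def:adm}
A tilt bound $\bar\theta$ \emph{admits the exponent} $\mu\in\mathbb R$ if there is a constant $C$ such that every flight with $\theta\le\bar\theta$ satisfies
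\begin{equation}
\label{eq:iss}
\|x(t)\|\le Ce^{\mu(t-t_0)}\|x(t_0)\|+C\!\int_{t_0}^t\! e^{\mu(t-t')}\nu(t')\,dt' .
\end{equation}
It is \emph{admissible} if it admits a negative exponent.
\end{definition}

\subsection{Attitude Control with Torque Disturbances}

Let $R_e=R_d^\top R$ have the continuous unit quaternion $q_e=(q_e^\circ,\vec q_e)$, and put $\omega_e=\omega-R_e^\top\omega_d$. Then
\begin{equation*}
\dot q_e^\circ=-\tfrac12\vec q_e^{\,\top}\omega_e,\qquad
\dot{\vec q}_e=\tfrac12(q_e^\circ\omega_e+\vec q_e\times\omega_e).
\end{equation*}
For $\lambda,\kappa>0$, set $\sigma=\mathrm{sgn}(q_e^\circ)$ and $s=\omega_e+2\lambda\sigma\vec q_e$. The controller of \cite{lopez,lopezslotine} with gain matrix $\kappa J$ is
\begin{equation}
\label{eq:att}
\tau=\omega\times J\omega+J\big(\tfrac{d}{dt}(R_e^\top\omega_d)-2\lambda\sigma\dot{\vec q}_e-\kappa s\big).
\end{equation}
It yields
\begin{equation}
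\label{eq:we}
\dot\omega_e=-2\lambda\sigma\dot{\vec q}_e-\kappa s+\delta .
\end{equation}
Convergence for $\delta=0$ is stated in those papers. We include a proof that covers disturbances and the jumps of $s$ at $q_e^\circ=0$.

\begin{proposition}
\label{prop:att}
Let $R_d$ be $C^2$ on $[0,\infty)$ and $\|\delta\|\le\bar\delta<2\lambda\kappa$. The attitude loop \eqref{eq:att} has a solution from every initial state. Every solution extends to $[0,\infty)$ and satisfies
\begin{equation*}
\limsup_{t\to\infty}\,\sin(\theta/2)\le\bar\delta/(2\lambda\kappa).
\end{equation*}
If $\delta=0$, then $\theta\to0$ exponentially.
\end{proposition}

\begin{proof}
Write $y=q_e^\circ$. The kinematics and \eqref{eq:we} give
\begin{equation*}
\ddot y=\lambda\kappa\sigma(1-y^2)-\tfrac12\vec q_e^{\,\top}\delta-\tfrac14y\|\omega_e\|^2-(\lambda|y|+\kappa)\dot y .
\end{equation*}
Hence $\sigma\ddot y>0$ near any time at which $y=\dot y=0$. Near such a time, $y$ cannot vanish on an interval, and $|y|$ is convex wherever it is positive. There is therefore no second zero nearby, so all zeros of $y$ are isolated.

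A local solution is obtained by freezing $\sigma$. Use $\mathrm{sgn}(y)$ if $y\ne0$ and $\mathrm{sgn}(\dot y)$ if $y=0$. When $y=\dot y=0$, this choice is consistent because $\ddot y>0$.

Between zeros of $y$ we have $\dot s=-\kappa s+\delta$. At a zero, $\sigma\dot y$ changes from $-|\dot y|$ to $|\dot y|$. Since
\begin{equation*}
\|s\|^2=\|\omega_e\|^2+4\lambda^2\|\vec q_e\|^2-8\lambda\sigma\dot y,
\end{equation*}
$\|s\|$ does not increase across the zero. Thus $\|s(t)\|\le e^{-\kappa t}\|s(0^+)\|+\bar\delta/\kappa$ away from the zeros. So $\omega_e$ and $\dot\omega_e$ are bounded, and solutions extend to $[0,\infty)$. Next,
\begin{equation*}
\tfrac{d}{dt}|y|=\lambda\|\vec q_e\|^2-\tfrac12\sigma\vec q_e^{\,\top}s\ge\|\vec q_e\|\big(\lambda\|\vec q_e\|-\tfrac12\|s\|\big).
\end{equation*}
Since $\|\vec q_e\|^2=1-y^2$, this gives $\limsup\|\vec q_e\|\le\bar\delta/(2\lambda\kappa)$. If $\delta=0$, then $Y=1-|y|$ satisfies $Y\le\|\vec q_e\|^2\le2Y$ and $\dot Y\le-\lambda Y+\|s\|/2$, so $\vec q_e\to0$ exponentially. Finally, $\theta$ is at most the rotation angle of $R_e$, so $\sin(\theta/2)\le\|\vec q_e\|$.
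\end{proof}

\subsection{The Tilt Margin of Cascaded Geometric Control}

The estimate in \cite{lopez} uses only the size of the force error. The following identity lets us use both relations in \eqref{eq:cap}.

\begin{lemma}
\label{lem:identity}
Let $c>0$ and $0<\chi<4\zeta^2$. Then $K_d^2-\chi K_p\succ0$, and
\begin{equation*}
W=(c+\tfrac\chi2)\,v^\top K_dv+\chi\,r_e^\top K_pv+r_e^\top K_dK_pr_e
\end{equation*}
is positive definite. If $\dot v=G$, then
\begin{equation}
\label{eq:identity}
\begin{aligned}
\dot W={}&\|cG-w\|^2-\chi\,G^\top w\\
&-\|cG+K_pr_e\|^2-v^\top(K_d^2-\chi K_p)v .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
On each axis $k_d^2\ge4\zeta^2k_p>\chi k_p$. It follows that $(4c+2\chi)k_d^2k_p>\chi^2k_p^2$, so $W$ is positive definite. Substituting $cG-w=(cG+K_pr_e)+K_dv$, the right side of \eqref{eq:identity} becomes
\begin{equation*}
(2c+\chi)G^\top K_dv+\chi G^\top K_pr_e+\chi v^\top K_pv+2r_e^\top K_pK_dv,
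\end{equation*}
which is $\dot W$.
\end{proof}

The converse parts of the next theorem use Lemmas~\ref{lem:roots} and~\ref{lem:spiral} from the Appendix.

\begin{theorem}
\label{thm:margin}
Let $\varphi$ be the phase margin \eqref{eq:pm}.

(i) Every $\bar\theta<\varphi$ is admissible.

(ii) Suppose two axes share a gain pair with damping ratio $\zeta$, as is the case for scalar gains. Then no $\bar\theta\ge\varphi$ is admissible. For each $\bar\theta>\varphi$ there is a flight with constant $r_d$, $d=0$, $u\ne0$ and $\theta\le\bar\theta$ whose position error grows exponentially.

(iii) For the projected thrust $T=m\,u^\top R\hat e_3$ of \cite{lee}, statement (i) holds with $\arctan(2\zeta)$ in place of $\varphi$. For scalar gains, so does (ii).
\end{theorem}

\begin{proof}
(i) Fix $\theta_1\in(\bar\theta,\varphi)$. Put $c=\cos\theta_1$ and $\chi=\sin\theta_1\tan\theta_1$. Then $\chi<4\zeta^2$ and $2c+\chi=(1+c^2)/c$. For $G=Qw$ and $\theta\le\bar\theta$, \eqref{eq:cap} gives
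\begin{align*}
\|cG-w\|^2-\chi G^\top w&=(1+c^2)\big(\|w\|^2-G^\top w/c\big)\\
&\le-(1+c^2)\big(\cos\bar\theta/c-1\big)\|w\|^2 .
\end{align*}
Since $\cos\bar\theta>c$, the right side of \eqref{eq:identity} is at most $-\epsilon(\|w\|^2+\|v\|^2)$ for some $\epsilon>0$. This is negative definite in $x$, because $x\mapsto(w,v)$ is invertible.

The term $\Delta$ in \eqref{eq:err} adds at most a constant times $\|x\|\|\Delta\|$ to $\dot W$. Hence there are $\gamma_1,c_1>0$, depending only on the gains and $\bar\theta$, such that $N=\sqrt W$ satisfies
\begin{equation}
\label{eq:N}
\dot N\le-\gamma_1N+c_1(\nu+\|\tilde u\|)\quad\text{while }\theta\le\bar\theta .
\end{equation}
This includes the set where $N=0$, on which $\dot N=0$ almost everywhere. Integrating with $\tilde u=0$ gives \eqref{eq:iss} with $\mu=-\gamma_1$.

(ii) Apply Lemma~\ref{lem:spiral} on the plane of the two axes, with $\vartheta=\varphi$. By Lemma~\ref{lem:roots} we may take $\operatorname{Re}p=0$. The resulting flights have $\nu\le2\|g\|$ and $\|r_e(t)\|\ge|A|-\|r_\infty\|$ for all $t$, with $|A|$ arbitrarily large. This contradicts \eqref{eq:iss} for every $\mu<0$. If $\bar\theta>\varphi$, take instead $\varphi<\vartheta<\min\{\bar\theta,\pi/2\}$. Lemma~\ref{lem:roots} then gives a root with $\operatorname{Re}p>0$.

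(iii) The thrust acceleration is now $\cos\theta\,Qu$. Thus $\dot v=G+\Delta$ with $G=\cos\theta\,Qw$ and $\Delta=(\cos\theta\,Q-I)f+d$. The matrix $\cos\theta\,Q-I$ is normal, and its eigenvalues have moduli $1-\cos\theta$ and $\sin\theta$. So again $\|\Delta\|\le\nu$. Fix $\theta_1\in(\bar\theta,\arctan2\zeta)$ and put $c=1$, $\chi=\tan^2\theta_1$. By \eqref{eq:cap}, $G^\top w\ge\|G\|^2=\cos^2\theta\,\|w\|^2$. Therefore
\begin{equation*}
\|G-w\|^2-\chi G^\top w\le-\big(\cos^2\bar\theta/\cos^2\theta_1-1\big)\|w\|^2,
\end{equation*}
and we conclude as in (i). For the converse, repeat (ii) on a plane containing $g$, with $z=\cos\vartheta\,e^{i\vartheta}$. The sign in Lemma~\ref{lem:roots} is then that of $\tan^2\vartheta-4\zeta^2$.
\end{proof}

Theorem~\ref{thm:margin} yields a necessary and sufficient condition for convergence below the margin.

\begin{corollary}
\label{cor:iff}
Consider a flight on $[0,\infty)$ with $d=0$ and $\limsup_{t\to\infty}\theta<\varphi$. If $\theta\|f\|\to0$ (resp.\ exponentially), then $x\to0$ (resp.\ exponentially). If $f$, $\dot f$ and $\omega$ are bounded, both converses hold.
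\end{corollary}

\begin{proof}
The first claim is \eqref{eq:iss}, applied from a time after which $\theta\le\bar\theta<\varphi$. For the converse, let $x\to0$. Then $u$ and $\dot v=\|u\|R\hat e_3-f$ are bounded, so $u$ is Lipschitz. Hence $\dot v$ is Lipschitz, with some constant $L>0$. Let $\bar v(t)=\sup_{t'\ge t}\|v(t')\|$. Taylor's formula gives $\|\dot v(t)\|\le2\bar v(t)/\ell+L\ell/2$ for every $\ell>0$, so $\|\dot v\|\le2\sqrt{L\bar v}$. Since $2\sin(\theta/2)\|u\|=\|\dot v-w\|$ and $\|f\|\le\|u\|+\|w\|$, we get
\begin{equation*}
2\sin(\theta/2)\|f\|\le2\sqrt{L\bar v}+3\|w\|. \qedhere
\end{equation*}
\end{proof}

\begin{remark}
Theorem~2 of \cite{lopez} is the case in which $\theta\to0$ exponentially and $f$ is bounded. The bound on $\dot r_e$ assumed in its proof is not needed.
\end{remark}

For scalar gains we can also find the best exponent. Put $a=\zeta^{-2}$ and use the sliding variable
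\begin{equation*}
\mathfrak s=v+\beta r_e,\qquad \beta=2k_p/k_d=ak_d/2 .
\end{equation*}
For the gains of \cite{lopez} with $\mathrm K=kI$, the slope $\beta$ is the harmonic mean of $\alpha$ and $k$. For $\eta>0$, define
\begin{align*}
N_\eta&=\big(\|\mathfrak s\|^2+\eta\|v\|^2\big)^{1/2},\\
P_\eta(c)&=\frac{(a-(1+\eta)c)^2+(1-\eta)^2(1-c^2)}{4\eta},\\
\mu_\eta(\theta)&=\frac{k_d}{2}\Big(\sqrt{P_\eta(\cos\theta)}-\cos\theta\Big).
\end{align*}

\begin{theorem}
\label{thm:rate}
Let the gains be scalar. For every $\eta>0$, the function $\mu_\eta$ is nondecreasing on $[0,\pi]$, and every flight satisfies
\begin{equation}
\label{eq:sharp}
\dot N_\eta\le\mu_\eta(\theta(t))\,N_\eta+\sqrt{1+\eta}\;\nu(t).
\end{equation}
A tilt bound $\bar\theta\in(0,\pi]$ admits the exponent $\mu$ if and only if $\mu\ge\mu^\star(\bar\theta)$, where, with $\eta=|a-e^{i\bar\theta}|$,
\begin{equation}
\label{eq:mustar}
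\mu^\star(\bar\theta)=\frac{k_d}{2}\Bigg(\sqrt{\frac{\eta+\cos2\bar\theta-a\cos\bar\theta}{2}}-\cos\bar\theta\Bigg).
\end{equation}
For this $\eta$ we have $\mu_\eta(\bar\theta)=\mu^\star(\bar\theta)$.
\end{theorem}

\begin{proof}
\emph{Monotonicity.} With $c_0=a(1+\eta)/(4\eta)$, completing the square gives
\begin{equation*}
P_\eta(c)=(c-c_0)^2+\frac{(1-\eta)^2(4\eta-a^2)}{16\eta^2}.
\end{equation*}
If $a^2\le4\eta$, then $\sqrt{P_\eta}$ is $1$-Lipschitz. Otherwise $c_0>(1+\eta)/(2\sqrt\eta)\ge1$, so $P_\eta$ decreases on $[-1,1]$. In both cases $\sqrt{P_\eta(c)}-c$ is nonincreasing on $[-1,1]$.

\emph{The inequality.} Let $y=\mathfrak s+\eta v$, so $\|y\|\le\sqrt{1+\eta}\,N_\eta$. By \eqref{eq:err},
\begin{equation*}
N_\eta\dot N_\eta=y^\top Qw+\beta\,\mathfrak s^\top v+y^\top\Delta .
\end{equation*}
Let $\vartheta$ be the angle between $Qw$ and $w$, with $\vartheta=0$ if $w=0$. By \eqref{eq:cap}, $\vartheta\le\theta$. Splitting $Qw$ along and across $w$ gives
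\begin{equation*}
y^\top Qw\le\cos\vartheta\;y^\top w+\sin\vartheta\,\|y\times w\| .
\end{equation*}
Since $w=-\frac{k_d}{2}(\mathfrak s+v)$,
\begin{align*}
y^\top w&=-\tfrac{k_d}{2}\big(N_\eta^2+(1+\eta)\,\mathfrak s^\top v\big),\\
\|y\times w\|&=\tfrac{k_d}{2}\,|1-\eta|\,\|\mathfrak s\times v\| .
\end{align*}
Therefore
\begin{align*}
&\tfrac{2}{k_d}\big(y^\top Qw+\beta\,\mathfrak s^\top v\big)+\cos\vartheta\,N_\eta^2\\
&\quad\le\big(a-(1+\eta)\cos\vartheta\big)\mathfrak s^\top v+|1-\eta|\sin\vartheta\,\|\mathfrak s\times v\|\\
&\quad\le2\sqrt{\eta P_\eta(\cos\vartheta)}\,\|\mathfrak s\|\|v\|
\le\sqrt{P_\eta(\cos\vartheta)}\,N_\eta^2 .
\end{align*}
The second step is Cauchy--Schwarz together with $(\mathfrak s^\top v)^2+\|\mathfrak s\times v\|^2=\|\mathfrak s\|^2\|v\|^2$. Since $\mu_\eta(\vartheta)\le\mu_\eta(\theta)$, \eqref{eq:sharp} follows.

\emph{Exactness.} Let $z=e^{i\bar\theta}$, $c=\cos\bar\theta$ and $\eta=|a-z|>0$. Using $\eta^2=a^2-2ac+1$,
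\begin{equation*}
P_\eta(c)=\tfrac12(\eta+2c^2-1-ac)=\big(\operatorname{Re}\sqrt{z^2-az}\big)^2 .
\end{equation*}
So $\mu_\eta(\bar\theta)=\mu^\star(\bar\theta)$, and by \eqref{eq:sharp} every $\mu\ge\mu^\star$ is admitted.

The roots of $p^2+z(k_dp+k_p)$ are $\frac{k_d}{2}(-z\pm\sqrt{z^2-az})$, so one of them has real part $\mu^\star$. Insert the corresponding flights of Lemma~\ref{lem:spiral} into \eqref{eq:iss}, divide by $|A|$, and let $|A|\to\infty$. This gives $e^{\mu^\star t}\le C\sqrt{1+|p|^2}\,e^{\mu t}$ for all $t\ge0$. Hence $\mu\ge\mu^\star$.
\end{proof}

\subsection{Global Tracking without Acceleration or Jerk Feedback}

The direct cascade obtains $\omega_d$ and $\dot\omega_d$ by differentiating $\hat u$ twice, and it can break down at $u=0$. We keep \eqref{eq:u} and the attitude controller, and change only the command passed between them.

Let $\Omega(t)\in\mathbb R^3$ be a $C^1$ feedforward rate, with $\Omega$ and $\dot\Omega$ bounded. Define $\Phi$ by $\partial_t\Phi(t,t')=[\Omega(t)]_\times\Phi(t,t')$ and $\Phi(t',t')=I$. Fix a period $h>0$, put $t_k=kh$, and choose any $R_d(0)$.

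At time $t_k$, let $\psi_k\in\mathbb R^3$ be the rotation vector of a shortest rotation taking $R_d(t_k)\hat e_3$ to $\hat u(t_k)$. If these are opposite, any shortest rotation will do. If $u(t_k)=0$, take $\psi_k=0$. On $[t_k,t_{k+1}]$, set
\begin{equation}
\label{eq:gen}
R_d(t)=\Phi(t,t_k)\exp\!\big(S(\tfrac{t-t_k}{h})[\psi_k]_\times\big)R_d(t_k),
\end{equation}
where $S(b)=10b^3-15b^4+6b^5$ increases from $0$ to $1$ on $[0,1]$. We call \eqref{eq:dyn}, \eqref{eq:u}, \eqref{eq:gen} the \emph{sampled cascade}.

Writing $\Phi=\Phi(t,t_k)$, differentiation gives
\begin{align*}
R_d\,\omega_d&=\Omega+h^{-1}S'\,\Phi\psi_k,\\
R_d\,\dot\omega_d&=\dot\Omega+h^{-2}S''\,\Phi\psi_k+h^{-1}S'\,\Omega\times\Phi\psi_k .
\end{align*}
No derivative of $u$ appears. Since $S'$ and $S''$ vanish at $0$ and $1$, $R_d$ is $C^2$. Since $\|\psi_k\|\le\pi$, both $\omega_d$ and $\dot\omega_d$ have bounds that do not depend on the state.

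For the analysis only, let $\varrho(t)$ be any bounded continuous scalar function, and put
\begin{equation*}
M=[\Omega]_\times+\varrho I,\qquad j=\|\dot f-Mf\| .
\end{equation*}

\begin{theorem}
\label{thm:sampled}
Let $\bar\theta<\varphi$ and $\|M\|\le\bar M$. There are $h_0,\gamma,C>0$, depending only on $K_p$, $K_d$, $\bar\theta$ and $\bar M$, with the following property. Let $h\le h_0$, and let a solution of the sampled cascade, under any torque input, have $\theta(t)\le\bar\theta$ for $t\ge t_0\ge2h$. Then for $t\ge t_0$,
\begin{equation}
\label{eq:sampled}
\|x(t)\|\le C_0e^{-\gamma(t-t_0)}+C\!\int_{t_0}^t\!e^{-\gamma(t-t')}(\nu+hj)\,dt',
\end{equation}
where $C_0<\infty$ is determined by the solution up to time $t_0$.
\end{theorem}

\begin{proof}
Take $N$, $\gamma_1$ and $c_1$ from \eqref{eq:N}, whose derivation did not use $\tilde u=0$. Let $\xi=\|\dot u-Mu\|$ and $\Xi(t)=\int_{t-2h}^t\xi\,dt'$. We have
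\begin{equation*}
\dot u-Mu=(\dot f-Mf)-K_d\dot v-K_pv-Mw .
\end{equation*}
By \eqref{eq:err}, there is $c_2>0$, depending only on the gains, $\bar\theta$ and $\bar M$, such that
\begin{equation}
\label{eq:xi}
\xi\le j+c_2(N+\nu+\|\tilde u\|).
\end{equation}
Choose $h_0>0$ so that
\begin{gather*}
2h_0\bar M\le\ln2,\qquad 32h_0c_2\le1,\\
32h_0c_1c_2\le\gamma_1,\qquad 4h_0\gamma_1\le1 .
\end{gather*}
Lemma~\ref{lem:mismatch} in the Appendix then gives $\|\tilde u\|\le4\Xi$. Define
\begin{equation*}
H(t)=\int_{t-2h}^t(t'-t+2h)\,\xi(t')\,dt',\qquad U=N+8c_1H .
\end{equation*}
Then $\dot H=2h\xi-\Xi$ and $0\le H\le2h\Xi$. By \eqref{eq:N} and \eqref{eq:xi}, for $t\ge t_0$,
\begin{align*}
\dot U\le{}&-(\gamma_1-16hc_1c_2)N-4c_1(1-16hc_2)\Xi\\
&+c_1(1+16hc_2)\nu+16c_1hj\\
\le{}&-\tfrac12\gamma_1N-2c_1\Xi+16c_1(\nu+hj).
\end{align*}
Also $2c_1\Xi\ge c_1H/h\ge4\gamma_1c_1H$. Hence
\begin{equation}
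\label{eq:U}
\dot U\le-\tfrac12\gamma_1U+16c_1(\nu+hj).
\end{equation}
Integrating and using $N\le U$ gives \eqref{eq:sampled}.
\end{proof}

A suitable $\Omega$ removes the term $hj$, so sampling leaves no residual error even though $h$ is fixed.

\begin{corollary}
\label{cor:global}
Use the attitude controller \eqref{eq:att} in the sampled cascade, with any $\lambda,\kappa>0$ and $d=\delta=0$. Solutions exist on $[0,\infty)$ from every initial state. For all $h$ below a positive threshold that does not depend on $\lambda$, $\kappa$ or the initial state, the following hold.

(i) Suppose $f$, $\dot f$ and $\ddot f$ are bounded and $\inf\|f\|>0$. With $\Omega=f\times\dot f/\|f\|^2$, every solution has $x\to0$ exponentially.

(ii) Suppose only that $f$ and $\dot f$ are bounded, so that free fall is allowed. With $\Omega=0$, every solution has $\limsup\|x\|\le C'h\sup\|\dot f\|$, where $C'$ depends only on $K_p$ and $K_d$.
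\end{corollary}

\begin{proof}
On each sampling interval, $R_d$ is fixed at the start, so Proposition~\ref{prop:att} gives the attitude solution. Given $R(t)$, the translational dynamics are globally Lipschitz in $x$. Solutions therefore exist for all time. The resulting $R_d$ is $C^2$, so $\theta\to0$ exponentially by Proposition~\ref{prop:att}. Since $f$ is bounded, so does $\nu$.

Now apply Theorem~\ref{thm:sampled} with $\bar\theta=\varphi/2$ and $t_0$ large. In (i), take $\varrho=f^\top\dot f/\|f\|^2$. Then $Mf=\dot f$, so $j=0$. In (ii), take $\varrho=0$, so $j=\|\dot f\|$.
\end{proof}

\begin{remark}
The controller \eqref{eq:att} can be replaced by any attitude controller whose solutions exist for all time and have $\theta\to0$ exponentially whenever $R_d$ is $C^2$ with bounded $\omega_d$ and $\dot\omega_d$. If it only achieves $\theta\to0$, as is typical of adaptive control with unknown $J$, the same proof gives $x\to0$ in (i).
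\end{remark}

The tilt margin also determines how large a torque disturbance the closed loop withstands.

\begin{corollary}
\label{cor:torque}
Use the controller \eqref{eq:att}, let $\|\delta\|\le\bar\delta$, and put $\delta^\star=2\lambda\kappa\sin(\varphi/2)$.

(i) Let $\bar\delta<\delta^\star$, and let $f$, $\dot f$ and $d$ be bounded. For small enough $h$, all solutions of the sampled cascade exist on $[0,\infty)$, and $\limsup\|x\|$ has a bound independent of the initial state. Such a bound also holds for all flights of the direct cascade on $[0,\infty)$ with $R_d\in C^2$.

(ii) Let $\bar\delta>\delta^\star$ and let the gains be scalar. There is a constant $\delta$ for which the direct cascade, with constant $r_d$, $d=0$ and zero desired yaw rate, has a solution whose position error grows exponentially.
\end{corollary}

\begin{proof}
(i) Existence follows as in Corollary~\ref{cor:global}. Choose $\bar\theta<\varphi$ with $2\lambda\kappa\sin(\bar\theta/2)>\bar\delta$. By Proposition~\ref{prop:att}, eventually $\theta\le\bar\theta$. Apply Theorem~\ref{thm:sampled} or Theorem~\ref{thm:margin}.

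(ii) Choose $\vartheta\in(\varphi,\pi/2)$ with $2\lambda\kappa\sin(\vartheta/2)\le\bar\delta$. Take a growing flight from Lemma~\ref{lem:spiral} on a plane that contains $g$ and has unit normal $n$. Then $u$ stays in this plane, so $R_d$ turns only about $n$, its yaw rate is zero, and $n_b=R_d^\top n$ is constant. Hence $R_e$ is the constant rotation through $\vartheta$ about $n_b$. It follows that $\omega_e=0$ and $s=2\lambda\sin(\vartheta/2)\,n_b$. With $\delta=\kappa s$, equation \eqref{eq:we} holds, so this flight solves the closed loop.
\end{proof}

\subsection{Design Consequences \& Remaining Limitations}

\textbf{Size of the Margin.} The gains of \cite{lopez} have damping ratios $(\alpha+k)/(2\sqrt{\alpha k})\ge1$, where $k$ runs over the eigenvalues of $\mathrm K$. Hence $\varphi\ge\arccos(\sqrt5-2)\approx76.3^\circ$. Equality holds for $\mathrm K=\alpha I$, so no larger angle works for all gains.

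By comparison, the inequality in \cite{lopez} has the decay factor $1-2\sqrt2\|\vec q_e\|$, which vanishes at $\arccos(3/4)\approx41.4^\circ$. No analysis that uses only $\|Qw-w\|\le2\sin(\bar\theta/2)\|w\|$ can reach $60^\circ$, because that bound then allows the feedback force to be zero. Yet for $\mathrm K=\alpha I$, \eqref{eq:mustar} gives $\mu^\star(60^\circ)=-\alpha/2$. The margin $\arctan(2\zeta)$ for projected thrust is smaller than $\varphi$, and equals $63.4^\circ$ at $\zeta=1$.

\textbf{Invariant Tubes.} Let the gains be scalar, $\theta\le\bar\theta\in(0,\varphi)$, $\nu\le\bar\nu$ and $\eta=|a-e^{i\bar\theta}|$. By \eqref{eq:sharp}, the ellipsoid $N_\eta\le\sqrt{1+\eta}\,\bar\nu/|\mu^\star|$ is invariant and attracts all such flights. Since $\beta r_e=\mathfrak s-v$, inside it we have
\begin{equation*}
\|r_e\|\le\frac{(1+\eta)\,\bar\nu}{\beta\sqrt\eta\,|\mu^\star(\bar\theta)|}.
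\end{equation*}
This gives a tube for planning in closed form. Its rate is optimal, but we do not claim that its radius is minimal.

\textbf{Feedforward Models.} Suppose $\ddot r$ contains an additional known term $F(r,\dot r)$ whose Jacobian is bounded and Lipschitz, and that $\dot r_d$ and $\ddot r_d$ are bounded. Setting $f=\ddot r_d+g-F(r,\dot r)$ leaves \eqref{eq:err} unchanged. Assume that $f_d=\ddot r_d+g-F(r_d,\dot r_d)$ is $C^2$ and meets the conditions of Corollary~\ref{cor:global}(i), and compute $\Omega$ and $\varrho$ from $f_d$. For some $L$ we then have $\|f-f_d\|\le L\|x\|$ and $j\le L(\|x\|+\|\dot x\|)$. So $j$ is absorbed into \eqref{eq:xi} by enlarging $c_2$, and the contribution $L\theta\|x\|$ to $\nu$ is absorbed into \eqref{eq:U} once $\theta$ is small. Corollary~\ref{cor:global}(i) therefore still holds for small $h$, and $F$ is differentiated only along the reference.

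\textbf{Limitations.} We have not proved that $\varphi$ is exact when the least damped gain pair belongs to only one axis. The converse statements concern the direct cascade, and allow any initial error. Thrust and torque limits are not modeled. The sampled command leaves the heading free, and it amplifies noise in $\hat u(t_k)$ by factors of order $h^{-1}$ in $\omega_d$ and $h^{-2}$ in $\dot\omega_d$. The constant in Corollary~\ref{cor:global}(i) depends on the initial state, and through free fall we obtain only an $O(h)$ error bound.

\section{Concluding Remarks}

For a linear position loop with scalar gains and unsaturated thrust, no time-varying tilt error gives a worse exponent than a constant rotation through the same maximal angle. The phase margin is therefore the exact tilt threshold, and the worst-case rate has a closed form. The phase margin remains a sufficient bound for all commuting gains. With fast enough sampling, it also remains sufficient for a command that needs neither acceleration nor jerk feedback. The exact threshold for three distinct axes, the smallest invariant tube, and the effect of actuator limits are left open.

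\section{Appendix}

\begin{lemma}
\label{lem:roots}
Let $k_p,k_d>0$ and $z=|z|e^{i\vartheta}\ne0$ with $0\le\vartheta<\pi/2$. The largest real part of a root of
\begin{equation}
\label{eq:char}
p^2+z(k_dp+k_p)=0
\end{equation}
has the same sign (negative, zero or positive) as $k_p\sin^2\vartheta-|z|k_d^2\cos\vartheta$.
\end{lemma}

\begin{proof}
The roots are $(-zk_d\pm\sqrt D)/2$ with $D=z^2k_d^2-4zk_p$, and $2(\operatorname{Re}\sqrt D)^2=|D|+\operatorname{Re}D$. Since $\operatorname{Re}z>0$, the sign in question is that of
\begin{equation*}
|D|+\operatorname{Re}D-2k_d^2(\operatorname{Re}z)^2=|D|-E,
\end{equation*}
where $E=|z|^2k_d^2+4|z|k_p\cos\vartheta>0$. Expanding gives
\begin{equation*}
|D|^2-E^2=16|z|^2k_p\big(k_p\sin^2\vartheta-|z|k_d^2\cos\vartheta\big). \qedhere
\end{equation*}
\end{proof}

\begin{lemma}
\label{lem:spiral}
Suppose $K_p$ and $K_d$ act as the scalars $k_p$ and $k_d$ on a plane $\Pi$ through the origin. Let $Q_\vartheta$ be the rotation through $\vartheta\in[0,\pi]$ about its normal, and identify $\Pi$ with $\mathbb C$ so that $Q_\vartheta$ acts as $e^{i\vartheta}$. Let $p$ solve \eqref{eq:char} with $z=e^{i\vartheta}$. There is $r_\infty\in\mathbb R^3$ such that, for almost every $A\in\mathbb C$, some flight on $[0,\infty)$ has constant $r_d$, $d=0$, $u\ne0$, $R=Q_\vartheta R_d$, $\theta\le\vartheta$ and
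\begin{equation*}
r_e(t)=r_\infty+Ae^{pt}.
\end{equation*}
If $g\in\Pi$ and $\vartheta<\pi/2$, the same holds for projected thrust with $z=\cos\vartheta\,e^{i\vartheta}$.
\end{lemma}

\begin{proof}
Let $Z=|z|Q_\vartheta$ and $r_\infty=K_p^{-1}(g-Z^{-1}g)$. For the stated $r_e$, \eqref{eq:u} and \eqref{eq:char} give $Zu=g+p^2Ae^{pt}$, so $\ddot r_e=Zu-g$. Since $p\ne0$, $u$ can vanish only if $g\in\Pi$ and $A=-gp^{-2}e^{-pt}$ for some $t$. These values of $A$ form a null set.

For any other $A$, solve $\dot R_d=[\hat u\times\dot{\hat u}]_\times R_d$ with $R_d(0)\hat e_3=\hat u(0)$. Then $R_d\hat e_3=\hat u$ at all times. Put $R=Q_\vartheta R_d$, so that $\theta\le\vartheta$, and define $\omega$ and $\tau$ by \eqref{eq:dyn}. With $T=m\|u\|$, the thrust acceleration is $Q_\vartheta u=Zu$. In the projected case $u\in\Pi$, so $\theta=\vartheta$ and the thrust acceleration is $\cos\vartheta\,Q_\vartheta u=Zu$. Thus \eqref{eq:dyn} holds in both cases.
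\end{proof}

\begin{lemma}
\label{lem:mismatch}
If $\|M\|\le\bar M$, the command \eqref{eq:gen} satisfies, for $t\ge2h$,
\begin{equation*}
\|\tilde u(t)\|\le2e^{2h\bar M}\int_{t-2h}^t\|\dot u-Mu\|\,dt' .
\end{equation*}
\end{lemma}

\begin{proof}
Fix $t\in[t_k,t_{k+1})$ and call the right side $2\ell$. For $t'\in[t-2h,t]$, define
\begin{equation*}
y(t')=e^{\int_{t'}^t\varrho}\,\Phi(t,t')\,u(t').
\end{equation*}
Its derivative is $e^{\int_{t'}^t\varrho}\,\Phi(t,t')(\dot u-Mu)$. Since $y(t)=u(t)$ and $|\varrho|\le\bar M$, we have $\|y(t')-u(t)\|\le\ell$. If $\|u(t)\|\le\ell$, then $\|\tilde u(t)\|\le2\|u(t)\|\le2\ell$, as required.

Otherwise $y(t_{k-1})$ and $y(t_k)$ are nonzero. Their directions lie in the spherical cap about $\hat u(t)$ of radius $b=\arcsin(\ell/\|u(t)\|)<\pi/2$. By \eqref{eq:gen}, $R_d(t_k)\hat e_3=\Phi(t_k,t_{k-1})\hat u(t_{k-1})$. Hence $R_d(t)\hat e_3$ lies on the shortest arc from $\hat y(t_{k-1})$ to $\hat y(t_k)$. A cap of radius less than $\pi/2$ contains the shortest arc between any two of its points. Therefore
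\begin{equation*}
\|\tilde u(t)\|\le2\|u(t)\|\sin(b/2)\le2\|u(t)\|\sin b=2\ell. \qedhere
\end{equation*}
\end{proof}

\end{document}
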